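# Regression Depth n/3 From a Single Median

Claude

*Autonomous unpublished manuscript*

In this paper we give a short proof of the theorem of Rousseeuw and Hubert (1999) on the maximal depth in simple regression. Its central assertion is that any $n$ points in the plane admit a line of regression depth at least $n/3$. The standard proof bisects two overlapping groups of observations by the ham-sandwich theorem, and then goes through the possible positions of the tilting point. We bisect only one group, which just means taking a median. One count shows that such a line cannot be easy to tilt in both directions, and varying its slope finishes the proof. Tied observations need no special treatment, and the same count gives depth at least $\lfloor n/3\rfloor+1$. We also prove the remaining parts of the theorem, on data in general position and on distributions with a density.

KEY WORDS: Catline; Double wedge; Halving line; Maximal depth; Simple regression.

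## 1. INTRODUCTION

Rousseeuw and Hubert (1999) measure the quality of a regression line by the least number of observations it must touch while being tilted to a vertical position. Their main theorem bounds the largest value of this *regression depth*. The substantial part is the lower bound $\lceil n/3\rceil$, valid for every bivariate data set of size $n$.

They obtain this bound from the *catline*, a ham-sandwich cut of the leftmost and the rightmost two thirds of the data (see also Hubert and Rousseeuw 1998). This is the simplest earlier proof that we know, and it is the one described in the survey of De Loera et al. (2019). The extension to $\lceil n/(p+1)\rceil$ in $p$ dimensions was proved with topological tools by Amenta et al. (2000), Mizera (2002), and Karasev (2008). Schnider and Soberón (2023) gave three more proofs, one by way of a Tverberg-type theorem, and obtained the bound $\lfloor n/(p+1)\rfloor+1$. These general arguments are considerably longer than the one for the catline.

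Here we treat simple regression only. The bounds are known, and our contribution is the proof. Take *any* line that bisects the leftmost two thirds of the data, and suppose that it can be tilted to the vertical in each of the two directions while touching less than a third of the data. The observations touched in neither motion turn out to lie in one half of the bisected group. Three sets then cover the data although they are too small to do so. Hence at most one direction is easy, and by varying the slope we find a line for which neither is.

Section 2 states the theorem and describes the lines we use. Section 3 compares the argument with earlier work. Complete proofs are in the Appendix.

## 2. SIMPLE REGRESSION

### 2.1 Depth and wedges

Let $Z_n=\{(x_i,y_i);\ i=1,\dots,n\}\subset\mathbb R^2$ with $n\ge1$. Ties and repeated observations are allowed. A fit $\theta=(\theta_1,\theta_2)$ is the line $y=\theta_1x+\theta_2$. We write $r=y-\theta_1x-\theta_2$ for the residual of a point $(x,y)$, and $r_i$ for that of observation $i$.

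**Definition 1** (Rousseeuw and Hubert 1999). The fit $\theta$ is a *nonfit* if, for some real $v$, the products $(x_i-v)r_i$ are all negative or all positive. Its *regression depth* $rdepth(\theta,Z_n)$ is the least number of observations whose deletion leaves a nonfit.

Writing the sign conditions as products is customary (see, e.g., Zuo 2021). Consider the closed double wedges

$$U(v)=\{(x,y);\ (x-v)r\ge0\},\qquad D(v)=\{(x,y);\ (x-v)r\le0\}.$$

The line sweeps out $U(v)$ when it is tilted to the vertical about its point at $x=v$ with its slope going up, and $D(v)$ when its slope goes down. A deletion leaves a nonfit exactly when it empties one of these wedges. Therefore

$$rdepth(\theta,Z_n)=\min_{v\in\mathbb R}\ \min\{\#U(v),\ \#D(v)\},\tag{2.1}$$

where $\#$ counts observations. For a probability distribution $H$ on $\mathbb R^2$ one deletes mass instead, so that

$$rdepth(\theta,H)=\inf_{v\in\mathbb R}\ \min\{H(U(v)),\ H(D(v))\}.\tag{2.2}$$

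At the empirical distribution of $Z_n$, the right side of (2.2) equals $rdepth(\theta,Z_n)/n$.

### 2.2 Bounds on the maximal rdepth

The following is Theorem 1 of Rousseeuw and Hubert (1999), with part (a) in the slightly sharper form mentioned above.

**Theorem 1.** (a) Every data set $Z_n\subset\mathbb R^2$ satisfies

$$\max_\theta\ rdepth(\theta,Z_n)\ \ge\ \left\lfloor\frac n3\right\rfloor+1\ \ge\ \left\lceil\frac n3\right\rceil.$$

(b) If no three observations are collinear, then

$$\max_\theta\ rdepth(\theta,Z_n)\ \le\ \left\lfloor\frac{n+2}2\right\rfloor.$$

(c) If the distribution $H$ on $\mathbb R^2$ has a density, then its maximal depth is attained, and

$$\frac13\ \le\ \max_\theta\ rdepth(\theta,H)\ \le\ \frac12.$$

(d) If $H$ has a density and $\operatorname{med}[y|x]=\tilde\theta_1x+\tilde\theta_2$ for some fit $\tilde\theta$, then

$$\max_\theta\ rdepth(\theta,H)=rdepth(\tilde\theta,H)=\frac12.$$

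### 2.3 The left median lines

Put $m=\lfloor n/3\rfloor$ and note that $2m+1\le n$. Number the observations so that $x_1\le\dots\le x_n$, listing ties in any order. We call the first $2m+1$ observations the *left group*.

**Definition 2.** The *left median line* with slope $s$ is the fit

$$\theta(s)=\Bigl(s,\ \operatorname*{med}_{1\le i\le 2m+1}(y_i-sx_i)\Bigr).$$

Since the left group has odd size, $\theta(s)$ passes through an observation. Moreover, within the left group,

$$\text{at most } m \text{ residuals are positive and at most } m \text{ are negative.}\tag{2.3}$$

The median is a continuous function of its arguments, so all $n$ residuals of $\theta(s)$ depend continuously on $s$.

Call a wedge *light* if it contains at most $m$ observations, and put

$$S_U=\{s;\ \theta(s)\text{ has a light wedge }U(v)\text{ for some }v\},$$

$$S_D=\{s;\ \theta(s)\text{ has a light wedge }D(v)\text{ for some }v\}.$$

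By (2.1), any slope outside both sets gives a line of depth at least $m+1$. In the Appendix we show that $S_U$ and $S_D$ are disjoint open proper subsets of $\mathbb R$, so such a slope exists.

**Example 1: A parabola.** Take the points $(i,i^2)$ for $i=1,\dots,7$, so that $m=2$. Table 1 lists four left median lines. The first is easy to tilt down, the last is easy to tilt up, and the two in between have depth $m+1$.

*Table 1. Some left median lines of the data in Example 1.*

| $\theta(s)$ | Residual signs | Light wedge | rdepth |
|---|---|---|---|
| $y=5x-4$ | 0 − − 0 + + + | $D(4)$, with observations 1, 4 | 2 |
| $y=6x-8$ | + 0 − 0 + + + | none | 3 |
| $y=8x-15$ | + + 0 − 0 + + | none | 3 |
| $y=10x-21$ | + + 0 − − − 0 | $U(3)$, with observations 3, 7 | 2 |

## 3. DISCUSSION

The catline proof splits the data into thirds $L$, $M$, and $R$, with sizes depending on $n$ modulo 3. Written out in full, it then has three tasks that do not arise here.

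First, it must find a line bisecting both $L\cup M$ and $M\cup R$. We neither quote nor reprove the existence of such a line, because a second bisection plays no role. For instance, the line $y=6x-8$ in Table 1 has its slope outside $S_U\cup S_D$, but it does not bisect the last five observations.

Second, it must bound the wedges according to whether the tilting point lies in $L$, $M$, or $R$. The middle case needs an argument of its own that combines the two bisections (it is written out in Bern and Eppstein 2002, proof of Theorem 4). Here a single count replaces this case analysis.

Third, it must ensure that the cut is a fit, since a ham-sandwich cut can be vertical when the $x_i$ have ties. For the points $(0,1),(0,2),(0,3),(0,4)$ in this order, only the vertical line bisects both the first three and the last three. Ties thus call for an extra argument there, whereas every $\theta(s)$ is a fit by construction.

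Several ingredients are borrowed. The group formed by two thirds of the data comes from the catline. Turning a bisecting line is the textbook way to prove the planar ham-sandwich theorem. The directions in which a line is easiest to tilt guide the search over slopes in the algorithms of van Kreveld et al. (2008) and Langerman and Steiger (2003). That three small sets cannot cover the data is also the count behind the usual proof of the planar centerpoint theorem. What we have not seen elsewhere is Step 1 of the proof below: one bisection already rules out light wedges in both directions.

## APPENDIX

### Proof of Theorem 1(a)

*Step 1: $S_U$ and $S_D$ are disjoint.* Suppose that $\theta(s)$ has light wedges $U(v)$ and $D(w)$. Then $v<x_{2m+1}$, for otherwise $U(v)$ would contain every member of the left group with $r_i\le0$, and by (2.3) there are at least $m+1$ of those. Likewise $w<x_{2m+1}$. An observation in neither wedge satisfies

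$$(x_i-v)r_i<0<(x_i-w)r_i.$$

Hence $x_i$ lies strictly between $v$ and $w$, and $(v-w)r_i>0$. All such observations thus belong to the left group and have residuals of the same strict sign, so by (2.3) there are at most $m$ of them. The two wedges share an observation with zero residual, so together they contain at most $2m-1$ observations. This gives $n\le3m-1$, a contradiction.

*Step 2: Neither set is all of $\mathbb R$.* By (2.3), a light wedge $U(v)$ misses some observation $i$ with $r_i\ge0$ and some observation $j$ with $r_j\le0$. This forces $x_i<v<x_j$ and $r_i>0>r_j$, hence

$$s>\frac{y_j-y_i}{x_j-x_i}.$$

There are finitely many such ratios, so $S_U$ is bounded below. In the same way $S_D$ is bounded above.

*Step 3: Both sets are open.* The wedge $U(v)$ is light when at least $n-m$ of the products $(x_i-v)r_i$ are strictly negative. For fixed $v$ this persists under a small change of $s$. The same holds for $D(v)$, with positive products.

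The real line is not the union of two disjoint open proper subsets. So some $s$ lies in neither set, and $rdepth(\theta(s),Z_n)\ge m+1$. ∎

### Proof of Theorem 1(b)

Take any fit and any $v$ different from all $x_i$. An observation lies in both $U(v)$ and $D(v)$ only if its residual is zero, which happens at most twice. Thus $\#U(v)+\#D(v)\le n+2$, and (2.1) gives the bound. ∎

### Proof of Theorem 1(c)

The wedges $U(v)$ and $D(v)$ of any fit cover the plane, and their intersection consists of two lines, which have probability zero. So $H(U(v))+H(D(v))=1$, which gives the upper bound.

The lower bound and the attainment of the maximum both follow by passing to a limit.

**Lemma 1.** Let the distributions $H_j$ converge weakly to a distribution $H$ with a density, and let $\theta^j$ be fits with $\liminf_j rdepth(\theta^j,H_j)\ge\alpha>0$. Then some fit $\theta$ has $rdepth(\theta,H)\ge\alpha$.

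*Proof.* Multiply the residual of $\theta^j$ by a positive constant to write it as $a_jy+b_jx+c_j$, where $(a_j,b_j,c_j)$ is a unit vector and $a_j>0$. Along a subsequence these vectors converge to a unit vector $(a,b,c)$ with $a\ge0$.

Fix $v$. By Slutsky's theorem and continuous mapping, the law of $(x-v)(a_jy+b_jx+c_j)$ under $H_j$ converges weakly to the law of

$$T_v=(x-v)(ay+bx+c)$$

under $H$. Under weak convergence, the limit law gives a closed set at least the upper limit of its probabilities (the portmanteau theorem; Billingsley 1999, Theorem 2.1). Hence

$$H(T_v\ge0)\ge\alpha\quad\text{and}\quad H(T_v\le0)\ge\alpha\qquad\text{for every }v.\tag{A.1}$$

Suppose that $a=0$. If $b\ne0$, then $v=-c/b$ gives $T_v=b(x-v)^2$, and one of the events in (A.1) is the null set $\{x=v\}$. If $b=0$, one of the events is $\{x\ge v\}$, whose probability is below $\alpha$ for large $v$. Both conclusions contradict (A.1). So $a>0$, and (A.1) says that $\theta=(-b/a,-c/a)$ has depth at least $\alpha$. ∎

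The empirical distributions of an iid sequence from $H$ converge weakly to $H$ almost surely, by the strong law of large numbers applied to quadrants with rational corners. Fix one sequence for which they do. By part (a), each of these empirical distributions admits a fit of depth at least $1/3$. By Lemma 1, so does $H$.

Finally, apply Lemma 1 with $H_j=H$, with $\alpha=\sup_\theta rdepth(\theta,H)\ge1/3$, and with fits whose depths tend to $\alpha$. This shows that the supremum is attained. ∎

### Proof of Theorem 1(d)

For almost every $x$, the residual of $\tilde\theta$ satisfies $P(r\ge0\,|\,x)\ge1/2$ and $P(r\le0\,|\,x)\ge1/2$. Given $x$, each wedge of $\tilde\theta$ contains one of these two events. Integrating over $x$ shows that every wedge has probability at least $1/2$. Thus $rdepth(\tilde\theta,H)\ge1/2$, and the upper bound in (c) completes the proof. ∎
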